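# On weak limits of approximate solutions of perturbed vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Durea gives conditions under which norm cluster points of approximate solutions of perturbed vector equilibrium problems solve the limit problem approximately. We extend it to weak cluster points. The ordering cone has nonempty interior, and each map is the sum of a set-valued term and a monotone term whose limit is cone-convex and locally Lipschitz in the second variable. Under one-sided convergence assumptions and a condition along segments, we obtain a formula for the tolerance of the limit point and prove that it cannot be lowered. We then consider convex problems that are monotone or concave in the first variable, with Mosco convergent sets and maps converging uniformly on bounded sets to a limit that is Lipschitz on bounded sets. All such problems are weakly stable if and only if every bounded linear operator from a subspace of the decision space into the image space is completely continuous for the order-unit seminorm.

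*Keywords:* Mosco convergence; Approximate solutions; Weak stability; Convex operators; Equilibrium problems

## 1. Introduction

Vector equilibrium problems give a common form to vector optimization problems and vector variational inequalities. Let $X,Y$ be normed spaces, $A\subset X$, let $Q\subset Y$ be a closed convex cone with $k^0\in\operatorname{int}Q$, and let $F$ be a set-valued map of two variables. One looks for $a\in A$ such that $F(a,u)+\delta k^0$ misses $-\operatorname{int}Q$ for every $u\in A$, where $\delta\ge0$ is a tolerance. Durea [7, Theorem 4.2] studied perturbations $(F_n,A_n)$ of $(F,A)$. Under convergence, Lipschitz-type, growth and range conditions, he proved that norm cluster points of solutions with tolerance $\delta$ solve the limit problem with every tolerance $\varepsilon>\delta$.

Stability in the norm topology has since been studied extensively. We mention [2,9] for Painlevé–Kuratowski convergence by means of gap functions, [3,13] for continuity of approximate solution sets, and [6] for recent results on scalar parametric problems. In infinite dimensions, however, a bounded sequence of approximate solutions need not have a norm cluster point, whereas in a reflexive space it always has a weak one.

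For scalar monotone problems, the passage to weak limits by Minty's argument goes back to Mosco [16]; see [14] for approximate solutions. Steck [18] showed that weak upper semicontinuity of the associated bifunction is strictly stronger than Brézis pseudomonotonicity. In the vector case there is a further obstacle, since $Y\setminus-\operatorname{int}Q$ need not be weakly sequentially closed. The required closedness is usually obtained from a semicontinuity assumption in the topology under consideration, as in [12]. Related stability questions in infinite dimensions are treated in [15,19].

We address two questions. The first is which tolerance a weak cluster point has. For sums of a monotone convex term and a set-valued term satisfying (B1)–(B3) below, the answer is
$$
\varepsilon_0=\inf_{0<t\le1}\Big\{\frac{\delta+M\chi}{t}+\mu(t)\Big\}.\tag{1.1}
$$
Here $M$ is a Lipschitz modulus of the monotone term, $\mu$ measures its deviation from skew symmetry, and $\chi$ depends only on the sequence and the ordered space $Y$. This is Theorem 4.1, and Theorem 4.2 shows that the formula is exact. Without the monotone term we recover Durea's theorem, with its growth and range conditions removed.

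The second question is for which spaces and cones weak stability holds. For convex Lipschitz problems that are monotone or concave in the first variable, under perturbations that are uniform on bounded sets, Theorem 4.3 gives a necessary and sufficient condition involving only linear operators. For $X=\ell_p$ and the Lorentz cone of $\mathbb R\times\ell_q$, with $1<p,q<\infty$, the condition is $q<p$. To our knowledge, the exact tolerance and this characterization are new.

Section 2 introduces $\chi$ and the condition on the spaces. Section 3 estimates convex operators along weakly convergent sequences. The main results are in Section 4, which ends with vector variational inequalities.

## 2. Preliminaries

Throughout, $X$ is a real normed space, $Y$ is a real Banach space with closed unit ball $U_Y$, $Q\ne Y$ is a closed convex cone, and $k^0\in\operatorname{int}Q$. We write $y\le z$ for $z-y\in Q$. The functional
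$$s(y)=\inf\{t\in\mathbb R\mid y\le tk^0\}$$
is finite, continuous, sublinear and nondecreasing, and (see [11, Section 2.3])
$$
s(y+tk^0)=s(y)+t,\qquad s(y)\le0\iff y\in-Q,\qquad s(y)<0\iff y\in-\operatorname{int}Q .
$$
With $c=\sup s(U_Y)$ we have $y\le c\|y\|k^0$ for all $y$.

For sets $A_n$, the closed set $\liminf A_n$ consists of the norm limits of sequences with $x_n\in A_n$ for all large $n$. We write $A_n\xrightarrow{P-K}A$ if $A\subset\liminf A_n$ and $A$ contains every norm limit of points $x_j\in A_{n_j}$ with $n_1<n_2<\cdots$. If $A$ also contains all weak limits of such points, we write $A_n\xrightarrow{M}A$ (Mosco convergence). A cluster point means the limit of a subsequence.

Let $A\subset C\subset X$ and $F:C\times C\rightrightarrows Y$. Following [7], a point $a\in A$ is a *$(\delta,k^0)$ solution of* $\mathrm{WVEP}(F,A,Q)$ if $F(a,A)+\delta k^0$ misses $-\operatorname{int}Q$. Equivalently,
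$$s(y)\ge-\delta\quad\text{for all }y\in F(a,A).\tag{2.1}$$
For $\delta=0$ we speak of a solution. The point $a$ is an *$(\varepsilon,k^0)$ solution of* $\mathrm{VEP}(F,A,Q)$ if $F(a,A)+\varepsilon k^0$ misses $-Q$, that is, if $s>-\varepsilon$ on $F(a,A)$. This follows from (2.1) whenever $\varepsilon>\delta$.

Completeness of $Y$ is no restriction in comparison with [7]. Passing to the completion of $Y$ and the closure of $Q$ does not change $s$ on $Y$, so it does not change the solutions. We never use pointedness of $Q$.

A map $g$ from a convex set $C$ into $Y$ is *$Q$-convex* if $g(tx+(1-t)x')\le tg(x)+(1-t)g(x')$ for $x,x'\in C$ and $t\in[0,1]$. It is *$Q$-concave* if $-g$ is $Q$-convex. We denote by $\operatorname{lip}(g;a)$ the infimum of the Lipschitz constants of $g$ on neighborhoods of $a$ in $C$. A map $G:C\times C\to Y$ is *monotone* on $A$ if $G(x,u)+G(u,x)\le0$ for all $x,u\in A$.

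**Definition 2.1.**

(a) For a weakly null sequence $(x_n)$ in $X$, put
$$\chi(x_n)=\sup\big\{\liminf_n s(Sx_n)\ \big|\ S:\operatorname{span}\{x_n\}\to Y\text{ linear},\ \|S\|\le1\big\}.$$

(b) The triple $(X,Y,Q)$ has *property* (P) if $s(Sx_n)\to0$ for every linear subspace $X_0\subset X$, every bounded linear $S:X_0\to Y$ and every weakly null sequence $(x_n)\subset X_0$.

Thus (P) says that these operators are completely continuous for the order-unit seminorm $\max\{s(y),s(-y)\}$.

**Lemma 2.1.** *One has $0\le\chi(x_n)\le c\liminf\|x_n\|$. Property* (P) *holds if and only if $\chi(x_n)=0$ for every weakly null sequence.*

**Proof.** The bounds follow by taking $S=0$ and from $s\le c\|\cdot\|$. Clearly (P) gives $\chi=0$. Suppose that $s(Sx_n)\not\to0$. Since $s(-y)\ge-s(y)$, we may pass to a subsequence, and replace $S$ by $-S$ if necessary, to get $\inf_n s(Sx_n)>0$. This subsequence has $\chi>0$. $\square$

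Recall that a space has the Schur property if its weakly null sequences are norm null.

**Proposition 2.1.**

(i) (P) *holds if $X$ or $Y$ has the Schur property, in particular if $\dim Y<\infty$.*

(ii) *Let $1<p,q<\infty$, $X=\ell_p$, $Y=\mathbb R\times\ell_q$, $Q=\{(t,z)\mid t\ge\|z\|\}$ and $k^0=(1,0)$. Then* (P) *holds if and only if $q<p$.*

(iii) *Let $Y=C[0,1]$, with its usual cone and $k^0=1$. Then* (P) *holds if and only if $X$ has the Schur property.*

**Proof.** Item (i) is immediate. For the others we use the Bessaga–Pełczyński selection principle [1, Chapters 1 and 2]. A weakly null sequence bounded away from zero has a basic subsequence, and in $\ell_p$ this subsequence can be chosen equivalent to the unit vector basis $(e_n)$.

(ii) Here $s(t,z)=t+\|z\|$. If $q\ge p$, take $Sx=(0,x)$ and $x_n=e_n$. For the converse we argue as in Pitt's theorem. If (P) fails, then along a subsequence both $x_n$ and the $\ell_q$ component of $Sx_n$ are equivalent to the respective unit vector bases. Summing $N$ terms gives $N^{1/q}\le KN^{1/p}$ with $K$ independent of $N$, so $q\ge p$.

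(iii) If $X$ fails the Schur property, take a normalized weakly null basic sequence $(x_n)$. Send its terms to disjointly supported nonnegative functions of norm one. The resulting operator on the span is bounded, because the coefficient functionals are uniformly bounded, and $s(Sx_n)=1$. The other implication is (i). $\square$

In (ii), the set $Y\setminus-\operatorname{int}Q$ is never weakly sequentially closed, since it contains the points $(-1,e_n)$. So (P) can hold without that closedness.

## 3. Weak convergence for convex operators and approximate minima

Subgradients of convex operators have been studied under various conditions on the spaces and the cone; see [5,17]. We need only an approximate support along one sequence, with control of its norm. The proof uses averaging over a Hilbert cube, a device borrowed from the lifting theorem of Godefroy and Kalton [10].

**Lemma 3.1.** *Let $C\subset X$ be a convex set containing $0$ and a sequence $(x_n)$. Let $g:C\to Y$ be $Q$-convex and $L$-Lipschitz. For every $\eta>0$ there is a linear map $S:\operatorname{span}\{x_n\}\to Y$ with $\|S\|\le L$ and*
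$$Sx_n\le g(x_n)-g(0)+\eta k^0\quad\text{for all }n.$$

**Proof.** Extend $g$ by continuity to the closure of $C$ in the completion of $X$. The extension is $L$-Lipschitz, and it is $Q$-convex because $Q$ is closed. Choose $\rho_n>0$ with
$$\sum\rho_n\le\tfrac12,\qquad 4cL\sum\rho_n\|x_n\|\le\eta .$$
Equip $\Omega=\prod_n[0,\rho_n]$ with the product $\mathbb P$ of the normalized Lebesgue measures, and put $z_n(\omega)=\sum_{j\ne n}\omega_jx_j$. For $0\le t\le\frac12$, the point $z_n(\omega)+tx_n$ lies in the closure of $C$. Define
$$y_n=\int_\Omega\frac{g(z_n+\rho_nx_n)-g(z_n)}{\rho_n}\,d\mathbb P .$$
The integrand is continuous on the compact metrizable space $\Omega$, so the integral exists. We claim that, for all $m$ and all real $\alpha_1,\dots,\alpha_m$,
$$\Big\|\sum_{n\le m}\alpha_ny_n\Big\|\le L\Big\|\sum_{n\le m}\alpha_nx_n\Big\|.\tag{3.1}$$

Fix $y^*\in Y^*$ with $\|y^*\|\le1$, and fix the coordinates $\omega_j$ for $j>m$. The function
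$$f(\omega_1,\dots,\omega_m)=y^*\Big(g\Big(\sum_j\omega_jx_j\Big)\Big)$$
is Lipschitz on $\prod_{n\le m}[0,\rho_n]$. By Rademacher's theorem it is differentiable almost everywhere, and at interior points of differentiability
$$\Big|\sum_{n\le m}\alpha_n\partial_nf\Big|\le L\Big\|\sum_{n\le m}\alpha_nx_n\Big\|.$$
The mean of $\partial_nf$ in the variable $\omega_n$ is $\rho_n^{-1}y^*(g(z_n+\rho_nx_n)-g(z_n))$. Integrating over the first $m$ coordinates and then over the others gives the same bound for $|y^*(\sum_{n\le m}\alpha_ny_n)|$. This proves (3.1). Hence $Sx_n=y_n$ defines a linear operator with $\|S\|\le L$.

Using convexity, the Lipschitz property and convexity again, we obtain
$$
\begin{aligned}
\frac{g(z_n+\rho_nx_n)-g(z_n)}{\rho_n}&\le2\big(g(z_n+\tfrac12x_n)-g(z_n)\big)\\
&\le2\big(g(\tfrac12x_n)-g(0)\big)+4cL\|z_n\|k^0\\
&\le g(x_n)-g(0)+\eta k^0 .
\end{aligned}
$$
Integration preserves this inequality, since $Q$ is closed and convex. $\square$

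**Theorem 3.1.** *Let $C$ be convex, let $a_n\in C$ converge weakly to $a\in C$, and let $g:C\to Y$ be $Q$-convex with $\operatorname{lip}(g;a)<\infty$. Then*
$$\liminf_n s\big(g(a)-g(a_n)\big)\le\operatorname{lip}(g;a)\,\chi(a_n-a).$$
*If* (P) *holds, then $\limsup_n s(g(a)-g(a_n))\le0$.*

**Proof.** Put $x_n=a_n-a$, and take $L>\operatorname{lip}(g;a)$ and $\eta>0$. The set $C_0=\operatorname{conv}\{0,x_1,x_2,\dots\}$ is bounded. Hence, for small $\tau\in(0,1]$, the $Q$-convex map
$$\tilde g(x)=\tau^{-1}\big(g(a+\tau x)-g(a)\big)$$
is $L$-Lipschitz on $C_0$. Moreover, $\tilde g(0)=0$ and $\tilde g(x_n)\le g(a_n)-g(a)$. Lemma 3.1 gives $S$ with $\|S\|\le L$ and
$$s\big(g(a)-g(a_n)\big)\le s(-Sx_n)+\eta\quad\text{for all }n.$$
The lower limit of the right side is at most $L\chi(x_n)+\eta$, which proves the first assertion. Under (P), apply that assertion to every subsequence and use Lemma 2.1. $\square$

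**Corollary 3.1.** *Assume* (P). *Let $g$ be $Q$-convex and locally Lipschitz on a convex set containing $A$ and all $A_n$, and let $A_n\xrightarrow{M}A$. Suppose that $a_n\in A_n$ and that $g(A_n)-g(a_n)+\delta k^0$ misses $-\operatorname{int}Q$. Then $g(A)-g(a)+\delta k^0$ misses $-\operatorname{int}Q$ for every weak cluster point $a$ of $(a_n)$.*

**Proof.** Pass to a subsequence converging weakly to $a\in A$. For $u\in A$, take $u_n\in A_n$ with $u_n\to u$. Then $-\delta\le s(g(u_n)-g(a))+s(g(a)-g(a_n))$, and Theorem 3.1 applies. $\square$

Hölder continuity is not enough in Theorem 3.1. Take $p=3$ and $q=2$ in Proposition 2.1(ii), let $C$ be the unit ball of $\ell_1$ viewed inside $\ell_3$, and put $g(x)=(0,x)$. This affine map is Hölder continuous on $C$, because $\|x\|_2\le\|x\|_1^{1/4}\|x\|_3^{3/4}$. Nevertheless $s(g(0)-g(e_n))=1$ for all $n$.

## 4. Applications to vector equilibrium problems

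Let $C\subset X$ be a convex set containing the nonempty sets $A$ and $A_n$. Consider
$$F=G+H,\qquad F_n=G_n+H_n,$$
where $G,G_n:C\times C\to Y$ and $H,H_n:C\times C\rightrightarrows Y$. This splitting follows Blum and Oettli [4], and either term may be zero. For points $a_n\in A_n$ converging weakly to $a\in A$, we use the following assumptions.

**(B1)** Each $G_n$ is monotone on $A_n$. For every $u\in A$, the map $G(u,\cdot)$ is $Q$-convex and $\operatorname{lip}(G(u,\cdot);a)<\infty$.

**(B2)** For every $u\in A$ there are $u_n\in A_n$ such that
$$\limsup_n s\big(G(u,a_n)-G_n(u_n,a_n)\big)\le0,\qquad H(a,u)\subset\liminf_n\big(H_n(a_n,u_n)+Q\big).$$

**(B3)** A function $\mu:(0,1]\to[0,\infty]$ is given. Whenever $\mu(t)<\infty$ and $u\in A$, the point $u_t=a+t(u-a)$ belongs to $A$, and
$$tF(a,u)\subset F(a,u_t)+Q,\qquad G(a,u_t)+G(u_t,a)\ge-t\mu(t)k^0 .$$

The first two requirements in (B3) are automatic for $t=1$. They hold for every $t$ if $A$ is convex, $0\in F(a,a)$, and $F(a,\cdot)+Q$ has convex graph. We put
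$$M=\sup_{u\in A}\operatorname{lip}(G(u,\cdot);a),\qquad\chi=\chi(a_n-a),$$
with the convention that $M\chi=0$ when $\chi=0$, even if $M=\infty$.

**Theorem 4.1.** *Let $a_n$ be a $(\delta_n,k^0)$ solution of $\mathrm{WVEP}(F_n,A_n,Q)$, with $\limsup\delta_n\le\delta$. Suppose that $(a_n)$ converges weakly to $a\in A$ and that* (B1) *and* (B2) *hold. Then*
$$s\big(h-G(u,a)\big)\ge-(\delta+M\chi)\quad\text{for all }u\in A,\ h\in H(a,u).\tag{4.1}$$
*If* (B3) *also holds and the number $\varepsilon_0$ in* (1.1) *is finite, then $a$ is an $(\varepsilon_0,k^0)$ solution of $\mathrm{WVEP}(F,A,Q)$. In particular, it is an $(\varepsilon,k^0)$ solution of $\mathrm{VEP}(F,A,Q)$ for every $\varepsilon>\varepsilon_0$.*

**Proof.** Fix $u\in A$ and $h\in H(a,u)$. Take $u_n$ as in (B2), together with $h_n\in H_n(a_n,u_n)$ and $q_n\in Q$ such that $h_n+q_n\to h$. By (2.1), monotonicity and the sublinearity of $s$, for large $n$ we have
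$$
\begin{aligned}
-\delta_n&\le s\big(G_n(a_n,u_n)+h_n\big)\le s\big(h_n+q_n-G_n(u_n,a_n)\big)\\
&\le s\big(h-G(u,a)\big)+s(h_n+q_n-h)\\
&\quad+s\big(G(u,a_n)-G_n(u_n,a_n)\big)+s\big(G(u,a)-G(u,a_n)\big).
\end{aligned}
$$
In the last sum, the second term tends to zero and the third has nonpositive upper limit. By Theorem 3.1, the fourth has lower limit at most $M\chi$. This proves (4.1).

The remaining step is a quantitative form of Minty's argument. Let $u\in A$, $y\in F(a,u)$ and $\mu(t)<\infty$. By (B3) there is $h\in H(a,u_t)$ with
$$ty\ge G(a,u_t)+h\ge h-G(u_t,a)-t\mu(t)k^0 .$$
Applying (4.1) at $u_t$ gives $ts(y)\ge-(\delta+M\chi)-t\mu(t)$. Divide by $t$ and optimize over $t$ to obtain $s(y)\ge-\varepsilon_0$. $\square$

We compare this with [7, Theorem 4.2], where $C=X$. That result assumes $A_n\xrightarrow{P-K}A$, $\operatorname{Gr}F\subset\liminf\operatorname{Gr}F_n$, the range condition $\limsup F_n(A\times A)\subset F(X\times X)$, and the following two conditions.

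**(A2)** For each $(x,y)\in\operatorname{Gr}F$ there is a neighborhood $V$ of $y$ with the following property: if $x_n',x_n''\to x$ in $X\times X$, there are $r_n\to0$ such that $F_n(x_n')\cap V\subset F_n(x_n'')+r_nU_Y$ for large $n$.

**(A3)** There is $\alpha>0$ such that, for large $n$, $\|y-y'\|\ge\alpha\|x-x'\|$ whenever $y\in F_n(x)$ and $y'\in F_n(x')$.

Condition (A3) is restrictive: if $0\in F_n(u,u)$ for all $u\in A$, it forces $A$ to be a singleton. Neither (A3) nor the range condition is needed.

**Corollary 4.1.** *Let $C=X$, and assume $A_n\xrightarrow{P-K}A$, $\operatorname{Gr}F\subset\liminf\operatorname{Gr}F_n$ and* (A2). *Then every norm cluster point of a sequence of $(\delta,k^0)$ solutions of $\mathrm{WVEP}(F_n,A_n,Q)$ is a $(\delta,k^0)$ solution of $\mathrm{WVEP}(F,A,Q)$. Hence it is an $(\varepsilon,k^0)$ solution of $\mathrm{VEP}(F,A,Q)$ for all $\varepsilon>\delta$.*

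**Proof.** The assumptions pass to subsequences, so we may suppose that $a_n\to a\in A$. For $u\in A$, choose $u_n\in A_n$ with $u_n\to u$. If $y\in F(a,u)$, there are $(x_n',y_n')\in\operatorname{Gr}F_n$ converging to $((a,u),y)$. Then (A2), with $x_n''=(a_n,u_n)$, gives $y\in\liminf F_n(a_n,u_n)$. Apply Theorem 4.1 with $G=G_n=0$, $\mu(1)=0$, and $\mu(t)=\infty$ for $t<1$. $\square$

This special case is elementary and is close to the upper convergence results in [2,9]. Its assumptions do not suffice for weak cluster points. In $\ell_2$, take $A_n=A=\{x\ge0\mid\sum_jx_j\le1\}$ and $F_n(x,u)=\langle e_1+e_n,x-u\rangle$ for $n\ge2$. These maps are uniformly Lipschitz and converge pointwise to $F(x,u)=\langle e_1,x-u\rangle$. Each $e_n$ is an exact solution of the $n$th problem, but $F(0,e_1)=-1$.

We next show that (1.1) is exact, for every ordered space $Y$ and every function $\mu$, even when only the sets are perturbed.

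**Theorem 4.2.** *Let $(z_n)$ be a weakly null sequence in a normed space $Z$, with $\|z_n\|=r>0$. Give $X=\mathbb R\times Z$ the norm $(\tau^2+\|z\|^2)^{1/2}$, and put $a_n=(0,z_n)$, $a=0$ and $\chi=\chi(z_n)$. Let $\delta\ge0$ and $0<M_0<\infty$ satisfy $\delta+M_0\chi>0$. Let $\mu:(0,1]\to[0,\infty]$ be arbitrary, and define $\varepsilon_0$ by* (1.1) *with $M_0$ in place of $M$.*

*For every $\varepsilon\in(0,\varepsilon_0)$ there are a convex set $C$, compact convex subsets $A_n\xrightarrow{M}A$ of $C$, and a Lipschitz monotone map $G:C\times C\to Y$, zero on the diagonal and $Q$-convex in its second variable, such that:*

(i) (B1)–(B3) *hold with $G_n=G$, $H_n=H=\{0\}$ and $M\le M_0$;*

(ii) *$a_n$ is a $(\delta,k^0)$ solution of $\mathrm{WVEP}(G,A_n,Q)$ for all large $n$;*

(iii) *$a$ is not an $(\varepsilon,k^0)$ solution of $\mathrm{WVEP}(G,A,Q)$.*

**Proof.** Choose $\theta\in(0,1)$ and a real $\gamma$ with $\varepsilon<\gamma\le\theta^2\varepsilon_0$. Put $d=\theta^2(\delta+M_0\chi)>0$. Then
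$$\gamma t-d\le t\mu(t)\quad\text{for all }t\in(0,1].\tag{4.2}$$
Let $Z_0=\operatorname{span}\{z_n\}$. By the definition of $\chi$, there is a linear $S:Z_0\to Y$ with $\|S\|<M_0$ and $s(Sz_n)\ge\theta M_0\chi$ for large $n$; take $S=0$ if $\chi=0$. Choose $R>0$ with $\|S\|+\gamma\|k^0\|/R\le M_0$, and set
$$C=[0,R]\times\{z\in Z_0\mid\|z\|\le r\},\qquad A=[0,R]\times\{0\},\qquad A_n=[0,R]\times[0,z_n].$$
Since $A\subset A_n$ and $(z_n)$ is weakly null, $A_n\xrightarrow{M}A$.

To $x=(R\alpha,z)\in C$ we associate the numbers
$$\beta=\min\Big\{1,\frac{1-\|z\|/r}{\theta}\Big\},\qquad w=\min\Big\{\gamma,\frac{d\beta}{\alpha}\Big\},$$
with $w=\gamma$ when $\alpha=0$. Using primes for the quantities associated with $x'$, define
$$G(x,x')=\big[d(\beta-\beta')+w(\alpha\beta'-\beta\alpha')\big]k^0+S(z-z').$$

Clearly $G(x,x)=0$. The function $\beta'$ is concave in $x'$, and its coefficient $w\alpha-d$ is nonpositive. So $G(x,\cdot)$ is $Q$-convex. Next,
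$$G(x,x')+G(x',x)=(w-w')(\alpha\beta'-\beta\alpha')k^0 .$$
If $\alpha\beta'>\beta\alpha'$, then $\alpha>0$, and either $\alpha'=0$ or $\beta'/\alpha'>\beta/\alpha$. In both cases $w'\ge w$. By symmetry, $G$ is monotone.

The function $w\alpha=\min\{\gamma\alpha,d\beta\}$ is Lipschitz in $(\alpha,\beta)$. The continuous function $w\beta$ equals $\gamma\beta$ where $d\beta\ge\gamma\alpha$. Elsewhere it equals $d\beta^2/\alpha$, with partial derivatives bounded there by $\gamma^2/d$ and $2\gamma$. Hence $w\beta$ is Lipschitz too, and so is $G$.

(i) Condition (B2) holds with $u_n=u$. If $x\in A$ and $\|z'\|\le(1-\theta)r$, then $\beta=\beta'=1$ and
$$G(x,x')=w(\alpha-\alpha')k^0-Sz'.$$
The choice of $R$ therefore gives (B1) with $M\le M_0$. For $x\in A$ we also obtain
$$G(0,x)=-\gamma\alpha k^0,\qquad G(0,x)+G(x,0)=-\max\{\gamma\alpha-d,0\}\,k^0.\tag{4.3}$$
Thus $tG(0,u)=G(0,u_t)$ for $u\in A$. The point $x=u_t$ has $\alpha\le t$, so (4.2) and (4.3) give (B3).

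(ii) At $a_n$ we have $\alpha=\beta=0$. A point $x'=(R\alpha',\sigma z_n)\in A_n$ satisfies $1-\sigma\ge\theta\beta'$. Hence, for large $n$,
$$s\big(G(a_n,x')\big)=-d\beta'+(1-\sigma)s(Sz_n)\ge\beta'(\theta^2M_0\chi-d)=-\theta^2\delta\beta'\ge-\delta .$$

(iii) By (4.3), $s(G(0,(R,0)))=-\gamma<-\varepsilon$. $\square$

We turn to the second question. Call the data $(C,A,A_n,F,F_n)$ *admissible* if the following hold:

- $C$ is convex, and $A,A_n\subset C$ are nonempty closed convex sets with $A_n\xrightarrow{M}A$;
- $F,F_n:C\times C\to Y$ are single-valued and zero on the diagonal, and $F_n\to F$ uniformly on bounded sets;
- $F$ is Lipschitz on bounded sets and $Q$-convex in its second variable.

Denote by $E_n(\delta)$ and $E(\delta)$ the sets of $(\delta,k^0)$ solutions of $\mathrm{WVEP}(F_n,A_n,Q)$ and $\mathrm{WVEP}(F,A,Q)$.

**Theorem 4.3.** *The following are equivalent:*

(a) *$(X,Y,Q)$ has property* (P);

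(b) *for all admissible data with $F_n$ monotone on $A_n$, if $a_n\in E_n(\delta_n)$ and $\delta_n\to0$, then every weak cluster point of $(a_n)$ belongs to $E(0)$;*

(c) *for all admissible data with $F$ $Q$-concave in its first variable and all $\delta\ge0$, if $a_n\in E_n(\delta)$, then every weak cluster point of $(a_n)$ belongs to $E(\delta)$.*

*If $X$ is a reflexive Banach space, they are also equivalent to:*

(d) *for all admissible data with $F$ $Q$-concave in its first variable and $\bigcup_nA_n$ bounded, $E_n(\delta)\xrightarrow{M}E(\delta)$ for every $\delta>0$.*

**Proof.** Assume (a). In (b) and (c) we pass to a subsequence, so that $(a_n)$ converges weakly to some $a\in A$. For $u\in A$, choose $u_n\in A_n$ with $u_n\to u$. Since $(a_n)$ is bounded, admissibility gives
$$F_n(u_n,a_n)-F(u,a_n)\to0,\qquad F_n(a_n,u_n)-F(a_n,u)\to0.\tag{4.4}$$

For (b), assumptions (B1) and (B2) hold with $G=F$ and $G_n=F_n$, and $\chi=0$. By (4.1), $s(-F(v,a))\ge0$ for all $v\in A$. For $u\in A$ and $0<t<1$, convexity gives
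$$0=F(u_t,u_t)\le tF(u_t,u)+(1-t)F(u_t,a).$$
Hence $ts(F(u_t,u))\ge(1-t)s(-F(u_t,a))\ge0$. Dividing by $t$ and letting $t\to0$ yields $s(F(a,u))\ge0$.

For (c), relation (4.4) gives
$$-\delta\le s\big(F(a,u)\big)+s\big(F(a_n,u)-F(a,u)\big)+o(1).$$
Theorem 3.1, applied to $-F(\cdot,u)$, yields $s(F(a,u))\ge-\delta$.

For (d), the weak upper inclusion follows from (c), applied to subsequences. The lower inclusion adapts the usual concavity argument (compare [13]). Let $a\in E(\delta)$. The convex set $F(a,A)+Q+\delta k^0$ misses $-\operatorname{int}Q$. By separation there is $\lambda\in Y^*$, nonnegative on $Q$, such that $\lambda(k^0)=1$ and $f=\lambda\circ F$ satisfies $f(a,\cdot)\ge-\delta$ on $A$. Note that $\lambda\le s$.

The set $A$ is convex and weakly compact. On $A\times A$, the function $f$ is weakly upper semicontinuous in the first variable, convex in the second, and zero on the diagonal. Ky Fan's inequality [8] therefore gives $b\in A$ with $f(b,\cdot)\ge0$ on $A$. For $t\in(0,1)$, concavity shows that $b_t=(1-t)a+tb$ satisfies
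$$f(b_t,\cdot)\ge-(1-t)\delta\quad\text{on }A.\tag{4.5}$$
Take $x_n\in A_n$ with $x_n\to b_t$, and suppose that $x_n\notin E_n(\delta)$ for infinitely many $n$. For these $n$ there are $v_n\in A_n$ with $\lambda(F_n(x_n,v_n))<-\delta$. Along a subsequence, $(v_n)$ converges weakly to some $v\in A$, and $f(b_t,v_n)\le-\delta+o(1)$. Since $f(b_t,\cdot)$ is convex and continuous on $C$, Mazur's lemma gives $f(b_t,v)\le-\delta$. This contradicts (4.5). Thus $b_t\in\liminf E_n(\delta)$, and letting $t\to0$ gives $a\in\liminf E_n(\delta)$.

Conversely, suppose that (P) fails, and fix any $\gamma>0$. By Lemma 2.1 there are a subspace $X_0$, a bounded linear $S:X_0\to Y$ and a weakly null sequence $(x_n)\subset X_0$ with $\liminf s(Sx_n)>0$. Choose $e\in X_0$ and $x^*\in X^*$ with $x^*(e)=1$, and put $z_n=x_n-x^*(x_n)e$. Since $z_n-x_n\to0$, after rescaling $S$ and omitting finitely many terms we have $s(Sz_n)\ge\gamma$ for all $n$. On $C=X_0$ define
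$$Tx=S\big(x-x^*(x)e\big)+\gamma x^*(x)k^0,\qquad F_n(x,u)=F(x,u)=T(x-u),$$
and take $A=[0,e]$ and $A_n=\operatorname{conv}\{0,e,z_n\}$. These data are admissible and satisfy the additional assumptions of (b), (c) and (d). For $u=\tau e+\sigma z_n$ with $\tau,\sigma\ge0$ and $\tau+\sigma\le1$,
$$s\big(F(z_n,u)\big)=(1-\sigma)s(Sz_n)-\gamma\tau\ge0 .$$
So $z_n\in E_n(0)$. However, $F(0,e)=-\gamma k^0$, so the weak limit $0$ belongs to no $E(\delta)$ with $\delta<\gamma$. Hence (b), (c) and (d) all fail. $\square$

The last part of the proof shows that, without (P), a weak limit of exact solutions of linear problems can violate any prescribed tolerance.

Finally, we consider maps that are affine in the second variable:
$$F(x,u)=T(x)(u-x),\qquad F_n(x,u)=T_n(x)(u-x),$$
where $T$ and $T_n$ map $C$ into the space of bounded linear operators from $X$ to $Y$.

**Corollary 4.2.** *Assume* (P). *Let $A$ be convex, $A_n\xrightarrow{M}A$, $F_n$ monotone on $A_n$, and $T$ $L$-Lipschitz on $A$. Suppose that $\|T_n(u_n)-T(u)\|\to0$ whenever $A_n\ni u_n\to u\in A$. Let $a$ be a weak cluster point of a sequence of $(\delta,k^0)$ solutions of $\mathrm{WVEP}(F_n,A_n,Q)$. If $\|u-a\|\le D$ for all $u\in A$ and $0<\delta\le cLD^2$, then $a$ is a $(2D\sqrt{cL\delta},k^0)$ solution of $\mathrm{WVEP}(F,A,Q)$.*

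**Proof.** Along a subsequence, (B1) and (B2) hold with $G=F$ and $G_n=F_n$, and $\chi=0$. Since
$$\|F(a,u_t)+F(u_t,a)\|=\|(T(a)-T(u_t))(u_t-a)\|\le LD^2t^2,$$
(B3) holds with $\mu(t)=cLD^2t$. Take $t=\sqrt{\delta/(cLD^2)}$ in (1.1). $\square$

The exponent $1/2$ and the factor $2$ are optimal even for unperturbed scalar problems, where $Q=\mathbb R_+$ and $k^0=c=1$. Let $A_n=A$ be the set of points with nonnegative coordinates in the unit ball of the Hilbert space $\mathbb R\times\ell_2$, and put
$$T(\tau,z)=\big(\tau+2\sqrt\delta\,(\|z\|-1),\ \delta z\big).$$
This operator is Lipschitz with constant $L=(1+4\delta+\delta^2)^{1/2}$. It is monotone, because
$$\langle T(\tau,z)-T(\tau',z'),(\tau-\tau',z-z')\rangle\ge\big(|\tau-\tau'|-\sqrt\delta\,\|z-z'\|\big)^2 .$$
Since $T(0,e_n)=(0,\delta e_n)$, the points $(0,e_n)$ are solutions with tolerance $\delta$. They converge weakly to $a=0$, for which $D=1$ and the least tolerance is $2\sqrt\delta$. The ratio of this number to the bound in Corollary 4.2 tends to $1$ as $\delta\to0$.
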